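# MOTIF RIGIDITY: FOUR ROLE COUNTS CERTIFY THE ALIGNMENT OF NICHE-STRUCTURED FOOD WEBS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether matching species by their motif roles also matches their interactions, the premise behind motif-based food web alignment. For general networks, this premise fails at every fixed motif size. We prove it for webs whose diets are intervals on a niche axis and whose mean diet breadth increases along that axis, without any parametric model. For such a web, any second network, and any many-to-many alignment, the fraction of species pairs with a mismatched link is at most a constant times the fourth root of the transport cost of four role counts. The exponent is optimal. So is the motif size: the counts use at most four nodes, and the 30 standard three-node roles do not suffice. Hence a linear transport problem in $\mathbb R^4$ is equivalent, up to this power, to Gromov–Wasserstein alignment, and low motif cost forces a common backbone of interactions. For the Williams–Martinez niche model with connectance at most $1/4$, we also prove an exact result. With high probability, seventeen counts per species, on at most eight nodes, determine the web among all directed graphs.

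## 1 INTRODUCTION

A food web records which species eat which. To compare ecosystems with no species in common, ecologists describe each species by how often it occupies each position in small subgraphs, or motifs (Stouffer et al., 2012). Mora et al. (2018) aligned webs by matching these *role profiles* and reported a shared backbone of interactions. The paper *Wasserstein Motifs*, cited here as [WM], recasts that procedure as optimal transport with many-to-many correspondences; see also Xu et al. (2026). The evidence that such alignments preserve ecological function is experimental. It is not clear why they should, since a bounded list of counts per species has to account for quadratically many possible links.

Existing theory does not settle the matter. Transport between node statistics gives lower bounds on the Gromov–Wasserstein (GW) distance (Mémoli, 2011; Chowdhury & Mémoli, 2019), whereas a guarantee for alignment needs the reverse inequality. The inverse counting lemma uses motifs of unbounded size and controls only the weaker cut distance (Borgs et al., 2008). Sogan & Rebafka (2026) use rooted motif densities to distinguish latent positions within one graphon. For exact reconstruction, Hartman et al. (2025) ask which motif size makes the table of profiles unique, and Farhadian (2018) reconstructs almost every graph from its subgraphs on $3\log_2 n$ nodes.

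The closest results with bounded motifs concern special graphs. Nested (threshold) graphs and their limits are determined by their degree distributions (Diaconis et al., 2008), and certain individual graphons are forced by finitely many motif densities (Lovász & Szegedy, 2011). Food webs are generally not nested, but they are close to *interval*: the species can be ordered so that diets are nearly contiguous (Cohen, 1977; Stouffer et al., 2006). In this paper, we show that intervality, together with a gradient in diet breadth, makes a web rigid with respect to its motif roles.

*Our contributions are the following:*

1. *A certificate for alignments:* Four role counts bound the link distortion of every alignment between a niche-structured web and an arbitrary network (Theorem 1). The exponent and the motif size are optimal (Proposition 1).
2. *Guarantees for Wasserstein Motifs:* With these counts as features, minimizers of the objective of [WM] nearly preserve links whenever some alignment does (Corollary 1).
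3. *Exact reconstruction:* Motifs of constant size determine every link of a niche-model web (Theorem 2).
4. *Backbones:* We identify the links that all low-cost alignments must conserve (Corollary 2).

Our proofs use a classical principle: the set on which a combination of test functions is positive is determined by its integrals against those functions (Chow, 1961; Fishburn et al., 1990; for stability, O'Donnell & Servedio, 2011). The new step is to build such combinations from motif counts, although the niche axis is unobserved. Passing scores between predators and prey is in the spirit of reciprocal averaging (Hill, 1973).

**Notations:** A measure network $\mathcal X=(X,W,\mu)$ is a standard probability space with a measurable map $W:X^2\to[0,1]$, where $W(x,y)=1$ means that $x$ eats $y$. A *web* is a finite directed graph, with loops allowed and uniform $\mu$. We write
$$(Wf)(x)=\int W(x,y)f(y)\,d\mu(y),\qquad (W^*f)(y)=\int W(x,y)f(x)\,d\mu(x).$$
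Unmarked norms are $L^1$ norms, $[n]=\{1,\dots,n\}$, and products of vectors are entrywise. The *profile of order $k$* of a species counts the weakly connected induced subwebs on at most $k$ nodes that contain it, by rooted isomorphism type. "With high probability" (w.h.p.) means with probability tending to one.

## 2 RIGIDITY OF NON-DETERMINISTIC ALIGNMENTS

We use the feature map $\mathfrak m=(r,\psi,R,P)$ below, where $\bullet$ marks the focal species.

| Count | Pattern | Ecological role |
|---|---|---|
| $r=W1$ | $\bullet\to\circ$ | diet breadth |
| $\psi=Wr$ | $\bullet\to\circ\to\circ$ | top of a food chain |
| $R=W^*r$ | $\bullet\leftarrow\circ\to\circ$ | apparent competitor |
| $P=W^*\psi$ | $\bullet\leftarrow\circ\to\circ\to\circ$ | apparent competitor of a consumer |

For webs of a given size, $\mathfrak m$ is a linear function of the profile of order four (Lemma 1). A *non-deterministic alignment* of $\mathcal X_1$ and $\mathcal X_2$ is a coupling $T$ of $\mu_1$ and $\mu_2$. Put $C(x,x')=|\mathfrak m_1(x)-\mathfrak m_2(x')|_1$, and define
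$$\operatorname{cost}(T)=\int C\,dT,\qquad \operatorname{dis}(T)=\iint|W_1(x,y)-W_2(x',y')|\,dT(x,x')\,dT(y,y').$$
The distortion measures how far aligned predators are from eating aligned prey. Its infimum $\delta$ over all alignments is the $L^1$ GW distance, up to normalization.

### 2.1 NICHE NETWORKS

**Definition 2.1** (Niche network). Let $\kappa>0$ and $\eta\ge0$. We call $\mathcal X$ a *$(\kappa,\eta)$-niche network* if there are

- niche ranks $t_x$, uniformly distributed on $[0,1]$,
- diet intervals $[a_x,b_x]\subseteq[0,1]$, and
- a function $g:[0,1]\to[-1,1]$ with $g(s')-g(s)\ge\kappa(s'-s)$ for $s<s'$,

such that $\bar W(x,y)=\mathbf 1[a_x\le t_y\le b_x]$ and $\bar\psi(x)=\int_{a_x}^{b_x}g$ satisfy
$$\|W-\bar W\|+\|\psi-\bar\psi\|\le\eta .$$
We may first replace $X$ by $X\times[0,1]$, splitting each species into identical copies, so that a species of positive mass occupies a segment of the axis.

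If diets are exactly intervals, the mean breadth $g(s)=\mathbb E[r\mid t=s]$ satisfies $\psi=\bar\psi$. Thus $\eta=0$ whenever diets are contiguous and mean breadth grows at rate at least $\kappa$. The joint law of $(t,a,b)$ is otherwise arbitrary. The parameter $\eta$ absorbs gaps in diets, recording errors, and sampling noise.

**Theorem 1.** *Let $\mathcal X_1$ be a $(\kappa,\eta)$-niche network, and let $\mathcal X_2$ be any measure network. Every non-deterministic alignment $T$ satisfies*
$$\frac18\operatorname{cost}(T)\ \le\ \operatorname{dis}(T)\ \le\ 4\left(\frac{\operatorname{cost}(T)+4\eta}{\kappa}\right)^{1/4}.\tag{1}$$

The bound does not depend on the number of species, and computing the cost requires no knowledge of the axis. When $\eta=0$, the distribution of $\mathfrak m$ in $\mathbb R^4$ determines $\mathcal X_1$ among all measure networks, up to GW distance zero.

The reason is geometric. The primitive of $g$ is convex, so a diet is exactly the set where that primitive lies below one of its chords. The slope of the chord is $\psi/r$, which the predator's profile records. Summing the chord inequality over predators produces $R$ and $P$, which the prey's profile records.

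**Proposition 1** (Sharpness).

1. *The exponent $1/4$ in (1) cannot be increased, even for $\kappa=1/2$ and $\eta=0$.*
2. *There are two webs on 11 species, one of them a $(1/11,0)$-niche network, with identical profiles of order three and $\delta>0$.*
3. *The gradient cannot be dropped. For every $k$, there are two interval webs with identical profiles of order $k$ and $\delta>0$.*

### 2.2 COMPUTATION OF CERTIFIED ALIGNMENTS

For finite networks, put $A_i=W_i+W_i^\top$. Problem (1) of [WM] minimizes
$$\mathcal J(T)=(1-\alpha)\langle T,C-\epsilon\rangle+\alpha\langle T,A_1(T\odot(C-\epsilon))A_2\rangle$$
over nonnegative matrices whose marginals are at most $\mu_1$ and $\mu_2$. Such a matrix leaves a mass $\sigma=1-\sum_{ij}T_{ij}$ unaligned. Let $\bar T\ge T$ be any completion to a coupling.

**Corollary 1.** *Let both networks be finite, with $\mathcal X_1$ a $(\kappa,\eta)$-niche network.*

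1. *A coupling minimizing the linear cost has distortion at most $4((8\delta+4\eta)/\kappa)^{1/4}$.*
2. *Let $0\le\alpha<1$, $\epsilon>0$, and $\Gamma=\max(1,4/\epsilon)(32+2\epsilon)/(1-\alpha)$. Every global minimizer of $\mathcal J$ satisfies $\sigma\le\Gamma\delta/4$ and $\operatorname{dis}(\bar T)\le4((\Gamma\delta+4\eta)/\kappa)^{1/4}$.*

The first alignment needs four matrix–vector products per network and one linear program. Since (1) holds for every coupling, it also certifies the output of a solver that has not reached a minimizer.

## 3 EXACT ANALYSIS OF THE NICHE MODEL

In the niche model of Williams & Martinez (2000), each of $n$ species independently draws
$$t\sim U[0,1],\qquad B\sim\operatorname{Beta}(1,\beta),\qquad w=Bt,\qquad a\sim U[0,t-w/2].$$
It eats every species whose niche value lies in $[a,b]$, where $b=\min(a+w,1)$. We keep cannibal links and omit the finite-size adjustments used in simulations, such as redrawing isolated species. Throughout, $\beta\ge1$ is fixed, so the nominal connectance $1/(2+2\beta)$ is at most $1/4$. This covers the connectances of the 129 webs in [WM].

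**Proposition 2.** *There is $\kappa=\kappa(\beta)>0$ such that a niche-model web is a $(\kappa,\eta)$-niche network with $\mathbb E\eta=O(n^{-1/2})$.*

Theorem 1 therefore recovers such a web up to $o(n^2)$ links. A few more counts recover it exactly.

**Theorem 2.** *With high probability, a niche-model web has the following property. Every bijection from its species to the nodes of any directed graph that preserves profiles of order eight is an isomorphism. It suffices that the bijection preserve the seventeen counts in (6).*

This separates the two generative models tested in [WM]. In the cascade model with a fixed link probability in $(0,1)$, each web has probability $e^{-\Omega(n^2)}$, while only $e^{O_k(n\log n)}$ labeled webs can be determined by their profiles of order $k$. No fixed order suffices there.

Three nodes do suffice for the narrower task of aligning two samples from the *same* niche model. In the next statement, counts on $j$ nodes are normalized by $n^{j-1}$.

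**Proposition 3.** *For each $n$, draw two independent niche-model webs with the same $\beta$. Almost surely, $\operatorname{dis}(T_n)\to0$ for every sequence of alignments under which the mean $\ell^1$ distance between normalized profiles of order three tends to zero.*

## 4 CONSERVED BACKBONES OF INTERACTIONS

The backbones of [WM] are selected by alignment scores. For niche networks, we can say in advance which links a good alignment conserves.

**Definition 4.1** (Core). For $\theta>0$, the *$\theta$-core* of a niche network is $\mathcal B_\theta=\{(x,y):a_x+\theta\le t_y\le b_x-\theta\}$.

The links outside the core have mass at most $2\theta+\eta$.

**Corollary 2.** *Let $T^1,\dots,T^J$ align a $(\kappa,\eta)$-niche network with arbitrary webs $\mathcal X_1,\dots,\mathcal X_J$. Draw species $x,y$ of the niche network independently, and draw their counterparts $x_j,y_j$ through $T^j$, independently given $x,y$. Then*
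$$\mathbb P\big((x,y)\in\mathcal B_\theta\text{ and }W_j(x_j,y_j)=0\text{ for some }j\big)\le\frac{3}{2\kappa\theta^3}\sum_{j=1}^J\big(\operatorname{cost}(T^j)+4\eta\big).$$

The core is thus shared by all the webs at once, with an error linear in the motif cost.

## 5 CONCLUSIONS AND FUTURE WORK

We showed that matching motif roles forces matching interactions in niche-structured webs, and that four is the smallest motif size with this property. This suggests adding the single four-node count $P$ to the standard profile.

Our guarantees use an $\ell^1$ discrepancy in place of the correlation of Mora et al. (2018), and the constants are too large to be informative for a few dozen species. We do not claim that eight is optimal in Theorem 2. Finding the least such order and treating several niche axes remain open.

## REFERENCES

[WM] *Wasserstein Motifs: Non-deterministic Alignment of Ecological Networks.* Manuscript.

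C. Borgs, J. Chayes, L. Lovász, V. Sós, and K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 219, 2008.

C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

S. Chowdhury and F. Mémoli. The Gromov–Wasserstein distance between networks and stable network invariants. *Inf. Inference*, 8, 2019.

J. E. Cohen. Food webs and the dimensionality of trophic niche space. *PNAS*, 74, 1977.

P. Diaconis, S. Holmes, and S. Janson. Threshold graph limits and random threshold graphs. *Internet Math.*, 5, 2008.

A. Farhadian. Almost every $n$-vertex graph is determined by its $3\log_2n$-vertex subgraphs. arXiv:1805.05387, 2018.

P. Fishburn, J. Lagarias, J. Reeds, and L. Shepp. Sets uniquely determined by projections on axes I. *SIAM J. Appl. Math.*, 50, 1990.

D. Hartman, A. Pokorná, D. Trlifaj, and L. Vena. Reconstructing graphs and their connectivity using graphlets. arXiv:2508.19189, 2025.

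M. O. Hill. Reciprocal averaging: an eigenvector method of ordination. *J. Ecol.*, 61, 1973.

L. Lovász and B. Szegedy. Finitely forcible graphons. *J. Combin. Theory Ser. B*, 101, 2011.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 11, 2011.

B. Bramon Mora, D. Gravel, L. Gilarranz, T. Poisot, and D. Stouffer. Identifying a common backbone of interactions underlying food webs from different ecosystems. *Nat. Commun.*, 9, 2018.

R. O'Donnell and R. Servedio. The Chow parameters problem. *SIAM J. Comput.*, 40, 2011.

R. B. Sogan and T. Rebafka. Beyond degree: rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358, 2026.

D. Stouffer, J. Camacho, and L. Amaral. A robust measure of food web intervality. *PNAS*, 103, 2006.

D. Stouffer, M. Sales-Pardo, M. Sirer, and J. Bascompte. Evolutionary conservation of species' roles in food webs. *Science*, 335, 2012.

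R. Williams and N. Martinez. Simple rules yield complex food webs. *Nature*, 404, 2000.

Y. Xu, C. Taveras, L. Beaudrot, and C. Uribe. Identifying common backbones of interactions underlying food webs via non-deterministic alignments. arXiv:2607.27496, 2026.

# A PROOF OF CLAIMS

**Lemma 1.** *Let $F$ be a weakly connected rooted directed graph on $k$ nodes. The number of link-preserving maps from $F$ to a web that send the root to $x$ is a fixed linear function of the order-$k$ profile of $x$.*

*Proof.* Group the maps by their image, which is a weakly connected set of at most $k$ species containing $x$. The number of maps onto a given set depends only on the rooted isomorphism type of the induced subweb. $\square$

## A.1 PROOF OF THEOREM 1

Pull all kernels and functions back to $X_1\times[0,1]\times X_2$, equipped with the product of $T$ and Lebesgue measure. The features are unchanged, $t$ remains uniform, and $\operatorname{dis}(T)=\|W_1-W_2\|$.

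**Lower bound.** Kernels with values in $[0,1]$ are contractions on $L^1$. Replacing one kernel at a time, the four features differ in $L^1$ by at most $1,2,2,3$ times $\operatorname{dis}(T)$, respectively. Hence $\operatorname{cost}(T)\le8\operatorname{dis}(T)$.

**The chord certificate.** Put $\bar r=b-a=\bar W1$, $\bar R=\bar W^*\bar r$, and $\bar P=\bar W^*\bar\psi$. The same replacement argument bounds the total distance from $(\bar r,\bar\psi,\bar R,\bar P)$ to $\mathfrak m_1$ by $4\|W_1-\bar W\|+2\|\psi_1-\bar\psi\|\le4\eta$. Therefore
$$\|\bar r-r_2\|+\|\bar\psi-\psi_2\|+\|\bar R-R_2\|+\|\bar P-P_2\|\le E:=\operatorname{cost}(T)+4\eta.\tag{2}$$
Let $G(s)=\int_0^sg$ and $\lambda(x)=\bar r(x)G(a_x)-a_x\bar\psi(x)$. Then $|G|\le1$ and $|\lambda|\le2a\bar r\le1/2$. Define
$$\Lambda(x,y)=\lambda(x)+\bar\psi(x)\,t_y-\bar r(x)\,G(t_y).$$
This is $\bar r(x)$ times the height at $t_y$ of the secant of $G$ through $a_x$ and $b_x$, measured above $G$. Since $G(s)-\kappa s^2/2$ is convex, all second divided differences of $G$ are at least $\kappa/2$. Thus $\Lambda$ is nonnegative on the diet and nonpositive off it, and
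$$|\Lambda|\ge\frac\kappa2\,\omega,\qquad\text{where }\omega(x,y)=\bar r(x)\,|t_y-a_x|\,|t_y-b_x|.$$
Because $0\le W_2\le1$, the kernel $\bar W-W_2$ has the same sign pattern as $\Lambda$. On the other hand,
$$\iint\Lambda\,(\bar W-W_2)=\langle\lambda,\bar r-r_2\rangle+\big\langle t,\ \bar P-P_2+W_2^*(\psi_2-\bar\psi)\big\rangle-\big\langle G(t),\ \bar R-R_2+W_2^*(r_2-\bar r)\big\rangle .$$
By (2), the right side is at most $3E/2$. We obtain
$$\iint\omega\,|\bar W-W_2|\le 3E/\kappa.\tag{3}$$

**Removing the weight.** Let $e(x)=\int|\bar W-W_2|(x,y)\,dy$. We have $\omega(x,y)\ge\frac12\bar r(x)^2\operatorname{dist}(t_y,\{a_x,b_x\})$, and this distance is at most $z$ on a set of measure at most $4z$. Hence
$$\int\omega(x,y)\,|\bar W-W_2|(x,y)\,dy\ \ge\ \frac{\bar r(x)^2}{2}\int_0^{e(x)/4}(e(x)-4z)\,dz=\frac{\bar r(x)^2e(x)^2}{16}.$$
So (3) gives $\int\bar r^2e^2\le48E/\kappa$.

Since $e\le\bar r+r_2$, the function $f=(e-|\bar r-r_2|)_+$ is at most $\min(e,2\bar r)$. Therefore $\int f^4\le192E/\kappa$, and Jensen's inequality yields
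$$\operatorname{dis}(T)\le\eta+E+(192E/\kappa)^{1/4}.$$
Put $z=(E/\kappa)^{1/4}$. If $z>1/4$, the upper bound in (1) is trivial. Otherwise, $\kappa\le2$ gives $\eta+E\le\frac54\kappa z^4\le0.04z$. Since $192^{1/4}<3.73$, we conclude that $\operatorname{dis}(T)\le4z$. $\square$

## A.2 PROOF OF PROPOSITION 1

**Part 1.** Fix a smooth probability density $f$ supported in $[1/3,2/3]$, and let $0<\rho<1/3$. Independently of $t$, half of the species are generalists, with diet $[0,t]$. The others are specialists, with diet $[c-\rho/2,c+\rho/2]$, where $c$ is independent of $t$ and has density $f$. The mean breadth is $g(s)=(s+\rho)/2$, so this is a $(1/2,0)$-niche network.

In the second network, each specialist instead feeds with weight $1/2$ on $[c-\rho,c+\rho]$. The counts $r$ and $\psi$ are unchanged, because $g$ is affine. Let $u_h$ be the uniform density on $[-h,h]$. Under the identity alignment,
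$$R_1-R_2=\tfrac12\rho^2f*(u_{\rho/2}-u_\rho),\qquad P_1-P_2=\tfrac12\rho^2(fg)*(u_{\rho/2}-u_\rho).$$
Both are $O(\rho^4)$ by Taylor's theorem. But $W_2=1/2$ on a set of measure $\rho$, while $W_1$ is binary. Every alignment therefore has distortion at least $\rho/2$.

**Part 2.** Let $p_1,q_1,q_2$ eat a resource $z$, and let $p_3,q_3$ eat nothing. Let $x_1,x_2$ eat all three $p_i$, and let $y_1,y_2$ eat all three $q_i$. Order the species in four blocks: $z$, the $p_i$, the $q_i$, and the top predators. Every nonempty diet is a block, and the mean breadths of the blocks are $0,\frac1{33},\frac2{33},\frac3{11}$. On each block, let $g$ be affine with slope $1/11$ and that mean. All its jumps are upward, so the web is a $(1/11,0)$-niche network.

Form the second web by replacing $x_1\to p_3$ and $y_1\to q_3$ with $x_1\to q_3$ and $y_1\to p_3$. Neither web has triangles, mutual links, or loops. In such a web, a profile of order three depends only on the multisets of (in-degree, out-degree) pairs among the prey and among the predators. The switch preserves these multisets.

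However, $11^3P$ takes only the values $0,2,4$ in the first web, and equals $3$ at $p_3,q_3$ in the second. The minimum cost is positive, so $\delta>0$ by (1).

**Part 3.** A *fence* with $L$ predators has prey $0,\dots,L$, and predator $i$ eats prey $i-1$ and $i$. Compare a disjoint union of fences with $(L,L)$ predators to one with $(L-1,L+1)$, where $L\ge k+2$. Both are interval webs.

A profile of order $k$ depends only on whether the node is a predator and on its distances to the ends of its fence, truncated at $k$. The multisets of profiles therefore agree. In each web, no two nodes have the same prey and the same predators, so a coupling of zero distortion would be an isomorphism. None exists, and compactness gives $\delta>0$. $\square$

## A.3 PROOF OF COROLLARIES 1 AND 2

Let $S$ be a coupling of distortion $\delta$. Then $\operatorname{cost}(S)\le8\delta$, which proves the first part of Corollary 1. For the second part, put
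$$\mathcal J_0=\epsilon(1-\alpha)+\tfrac12\alpha\epsilon\big(\|A_1\|_{L^2}^2+\|A_2\|_{L^2}^2\big).$$
For every feasible $T$, we have $\langle T,A_1TA_2\rangle\le\frac12(\|A_1\|_{L^2}^2+\|A_2\|_{L^2}^2)$. Since $C\ge0$,
$$\mathcal J(T)+\mathcal J_0\ge(1-\alpha)\big(\langle T,C\rangle+\epsilon\sigma\big).$$
Since $0\le A_i\le2$,
$$\mathcal J(S)+\mathcal J_0\le4\operatorname{cost}(S)+\frac\epsilon2\iint(A_1-A_2)^2\,dS\,dS\le(32+2\epsilon)\delta.$$
A minimizer thus satisfies $\operatorname{cost}(\bar T)\le\langle T,C\rangle+4\sigma\le\Gamma\delta$, and Theorem 1 applies.

For Corollary 2, note that $\bar W=1$ and $\omega\ge2\theta^3$ on $\mathcal B_\theta$. Apply (3) to each $T^j$ and take a union bound. $\square$

## A.4 PROOF OF PROPOSITION 2

Write $a=ta^\circ$ and $a+w=tb^\circ$. The pair $(a^\circ,b^\circ)$ is independent of $t$, and given $B$, the variable $b^\circ=a^\circ+B$ is uniform on $[B,1+B/2]$. The mean breadth
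$$g(s)=\mathbb E[\min(sb^\circ,1)-sa^\circ]$$
is concave, with $g(0)=0$ and $g'(0)=\mathbb EB\le1/2$. Its smallest slope is
$$g'(1)=\mathbb EB-\mathbb E[b^\circ;\,b^\circ>1]=\mathbb E\,\frac{B(1-5B/4)}{2-B}.$$
The last integrand changes from positive to negative at $4/5$, and the density $f_\beta(x)=\beta(1-x)^{\beta-1}$ is nonincreasing. Hence
$$g'(1)\ge f_\beta(4/5)\int_0^1\frac{x(1-5x/4)}{2-x}\,dx=f_\beta(4/5)\Big(\frac{17}{8}-3\log2\Big)>0.$$
With $\kappa=g'(1)$, we have
$$\kappa\le g'\le1/2,\qquad 0\le g\le 1/2.\tag{4}$$

In a sampled web, give the $i$th lowest species the segment $[(i-1)/n,i/n]$, and replace each diet endpoint by its empirical rank. Then $W=\bar W$. By the variance bound for bounded independent variables, each endpoint moves by $O(n^{-1/2})$ in expectation. The same bound, applied first to $r$ and then to $\psi$, shows that the sampled $\psi(x)$ is within $O(n^{-1/2})$ of $\int_{a_x}^{b_x}g$ in expectation. $\square$

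## A.5 PROOF OF PROPOSITION 3

By Hoeffding's inequality for U-statistics and Borel–Cantelli, the normalized counts almost surely approach continuous functions of $(t,a,b)$, uniformly over species. The empirical trait laws converge to the population law $\mu$. By Lemma 1, every weak limit of the $T_n$ is a coupling of $\mu$ with itself that preserves $r$, $\psi$, and the counts
$$v(t)=\mu\{z:t\in[a_z,b_z]\},\qquad\Omega(t,a,b)=\int_a^b\mu\{z:s,t\in[a_z,b_z]\}\,ds.$$
These are the in-degree and the middle position of the omnivory triangle. By (4), $r$ and $\psi$ determine the diet, so coupled traits have the form $(t,a,b)$ and $(t',a,b)$, with $a<\min(t,t')$.

Let $F(z)=\mathbb P(a^\circ\le z\le b^\circ)$. Then $v(s)=s\int_s^\infty F(z)z^{-2}dz$, so $v''(s)=-F'(s)/s$. For $0<s<1$,
$$F'(s)=\mathbb E\,\frac{\mathbf 1[B\le2-2s]-\mathbf 1[B\le s]}{1-B/2},$$
which vanishes only at $s=2/3$. Each level set of $v$ is therefore finite.

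Fix $b$ and $t\ne t'$. If $0<s<\min(t,t')$, a diet containing $s$ and the larger of $t,t'$ also contains the smaller. The converse fails with positive probability. Hence $\Omega(t,a,b)-\Omega(t',a,b)$ is strictly monotone in $a$ on $(0,\min(t,t',b))$.

Given $(t,b)$, only finitely many values of $a$ can thus be coupled to some $t'\ne t$. The conditional law of $a$ has no atoms, so the limiting coupling is diagonal. The link indicator is continuous almost everywhere, and $\operatorname{dis}(T_n)\to0$ follows. $\square$

# B EXACT RECONSTRUCTION: THEOREM 2

The chord certificate is too noisy to resolve single links. We replace it with a certificate that has exactly the right signs on all but very short diets, and then treat those diets separately. Constants $c,c_1,M>0$ and those in $O(\cdot)$ depend only on $\beta$. In this appendix, $r_x=b_x-a_x$ and $\psi_x=\int_{a_x}^{b_x}g$ denote population values. Note that $w_x/2\le r_x\le w_x\le t_x$.

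## B.1 POPULATION ESTIMATES

Let $0\le s<s'\le1$ and $\Delta=s'-s$, and let $\bar g$ be the mean of $g$ on $[s,s']$. A species *separates* $s,s'$ if its diet interval contains exactly one of them. It *separates them well* if, in addition, $r_x\ge0.1$ and $|a_x-s|+|b_x-s'|\ge0.1$.

**Lemma 2.**

1. *The density of $(a,w)$ is at most $2\beta/\max(a,w)$.*
2. *A species separates $s,s'$ well with probability at least $c\Delta$.*
3. *We have $\mathbb E[r_x;\,x\text{ separates}]\le4\Delta$ and $n\,\mathbb P(x\text{ separates})=O((n\Delta+1)\log n)$.*
4. *The quantity $(\mathbf 1[s'\in[a_x,b_x]]-\mathbf 1[s\in[a_x,b_x]])(\psi_x-\bar g r_x)$ is nonnegative. It is at least $\kappa/200$ if $x$ separates well.*

*Proof.* The density of $(a,w)$ is
$$\int_{\max(w,\,a+w/2)}^1\frac{f_\beta(w/t)}{t(t-w/2)}\,dt.$$
The integrand is at most $2\beta/t^2$, which gives part 1.

The density is bounded below on $\{w\le0.9,\ a+w/2\le0.95\}$. If $s\le1/2$, take $a\in[s+\Delta/3,s+\Delta/2]$ and $a+w\in[s'+0.1,s'+0.15]$. If $s>1/2$, take $a\in[0.2,0.3]$ and $a+w\in[s,s')$. Each set lies in that region, has area at least $\Delta/120$, and consists of diets that separate well. For a truncated diet in the first case, this uses $\Delta/3+1-s'\ge1/6$. This proves part 2.

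Given $(t,B)$, both $a$ and $a+w$ have density at most $2/t$. The conditional probability of separating is thus at most $\min(1,4\Delta/t)$. Integrating over $t$ and using $r_x\le t$ gives part 3.

Finally,
$$\psi_x-\bar gr_x=r_x\int_0^1\big[g((1-u)a_x+ub_x)-g((1-u)s+us')\big]\,du.$$
A diet containing only $s'$ has $a_x>s$ and $b_x\ge s'$. A diet containing only $s$ has $a_x\le s$ and $b_x<s'$. In either case, (4) bounds the quantity in part 4 below by $\frac\kappa2r_x(|a_x-s|+|b_x-s'|)$. $\square$

## B.2 REGULARITY OF THE SAMPLED COUNTS

Label the species so that $t_1<\dots<t_n$, and let $A$ be the directed adjacency matrix. Put
$$\hat r=A1/n,\qquad\hat\psi=A\hat r/n,\qquad U=A^\top\hat r,\qquad V=A^\top\hat\psi,\qquad\gamma_i=g(t_i).$$
Let $\bar g_{ij}$ be the mean of $g$ on $[t_i,t_j]$. For a constant $M$ chosen below, define the antisymmetric kernel
$$K_0(j,i)=V_j-V_i-\frac{\gamma_j+\gamma_i}{2}(U_j-U_i)+\frac Mn(\gamma_j-\gamma_i)(U_j-U_i)^2.$$

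**Lemma 3.** *Let $N=N(n)\le n$ be deterministic with $N\to\infty$, and put $\ell=\log^2N$. With high probability, $t_N\le2N/n$, and the following hold for all $i<j\le N$ and $p\le q\le N$:*

- (a) $|U_j-U_i|+|V_j-V_i|\le\ell(j-i)$.
- (b) *Both $V_j-V_i-\bar g_{ij}(U_j-U_i)$ and $K_0(j,i)$ are at least $c(j-i)-\ell$.*
- (c) $\big|\sum_{j=p}^q(\hat r_j-\gamma_j)\big|\le\ell\sqrt{q-p+1}$.
- (d) *Consecutive terms of $t_0,\dots,t_{N+1}$ differ by at most $\ell/n$, where $t_0=0$ and $t_{n+1}=1$.*

*Proof.* Chernoff's bound gives $t_N\le2N/n$ w.h.p. It also shows that a sum $S$ of independent $[0,1]$-valued variables satisfies
$$\tfrac12\mathbb ES-O(\log N)\le S\le2\,\mathbb ES+O(\log N)\tag{5}$$
with probability $1-O(N^{-3})$. By Hoeffding's inequality, w.h.p. $|\hat r_x-r_x|+|\hat\psi_x-\psi_x|=O(\sqrt{\log n/n})$ for all $x$.

Before sorting, condition on the traits of two species whose niche values are at most $2N/n$ and differ by $\Delta$. The other species remain independent, and the two chosen species contribute $O(1)$ to each sum below. Apply (5) to:

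- the number of species between them;
- the number of separators;
- the number of species that separate well;
- the sum of $r_x$ over separators.

The expected number of such pairs is at most $4N^2$, so w.h.p. these bounds hold for all pairs. In particular, $j-i$ and $n\Delta$ agree up to a constant factor and an additive $O(\log N)$. By Lemma 2(3), replacing population values by sampled values in a sum over separators changes it by $o(n\Delta+1)$.

Since $0\le\hat\psi\le\hat r$, each of $|U_j-U_i|$ and $|V_j-V_i|$ is at most the sum of $\hat r_x$ over separators. This sum is $O(n\Delta+\log N)$, which proves (a). By Lemma 2(2) and 2(4),
$$\Theta:=V_j-V_i-\bar g_{ij}(U_j-U_i)=\sum_x(A_{xj}-A_{xi})(\hat\psi_x-\bar g_{ij}\hat r_x)\ge c_1n\Delta-O(\log N).$$
Put $z=U_j-U_i$. Since $\bar g_{ij}\in[\gamma_i,\gamma_j]$ and $\gamma_j-\gamma_i\le\Delta/2$,
$$K_0(j,i)\ge\Theta+(\gamma_j-\gamma_i)\Big(\frac{Mz^2}{n}-\frac{|z|}{2}\Big)\ge\Theta-\frac{n\Delta}{32M}.$$
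Taking $M=1/c_1$ proves (b).

Given all niche values, the $r_j$ are independent with means $\gamma_j$. By Hoeffding's inequality, w.h.p. every sum of $m$ consecutive terms $r_j-\gamma_j$ in $[N]$ is $O(\sqrt{m\log N})$. Replacing $r_j$ by $\hat r_j$ adds $O(m\sqrt{\log n/n})$, which obeys the same bound because $m\le N\le n$. This proves (c). Each gap exceeds $\ell/n$ with probability at most $e^{-\ell}$, which gives (d). $\square$

## B.3 LOCALIZATION OF ERRORS

Let $\Phi=\{1,\hat r,U,V,\hat rU,U^2,\hat rU^2\}$. The seventeen counts are
$$A\phi\ \text{ and }\ A^\top A\phi\quad(\phi\in\Phi),\qquad A(V^2),\qquad d=A^\top1,\qquad Ad.\tag{6}$$
Up to a power of $n$, each counts maps from a rooted oriented tree. Multiplying by $A$ or $A^\top$ adds one node, and an entrywise product identifies the roots. Thus $\hat r,U,V,\hat rU^2,V^2$ use $2,3,4,6,7$ nodes, and every count in (6) uses at most eight. By Lemma 1, the profile of order eight determines them all.

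Call a binary $n\times n$ matrix $A'$ a *competitor* if its counts (6) agree with those of $A$ at every species. Put $D=A-A'$. The vectors $\hat r,U,V,d$ agree for the two matrices, so
$$D\phi=0\quad(\phi\in\Phi\cup\{V^2,d\}),\qquad D^\top1=0,\qquad D^\top A\phi=0\quad(\phi\in\Phi).\tag{7}$$
Call $x$ *active* if row $x$ of $D$ is nonzero. An active species has at least one prey in $A$, because $D1=0$. Call a competitor *$N$-confined* if, for every active $x$, both its prey in $A$ and the support of its row of $D$ lie in $[N]$.

**Lemma 4.** *Let $N$ and $\ell$ be as in Lemma 3. With high probability, every $N$-confined competitor is $\lceil\ell^{206}\rceil$-confined.*

*Proof.* Put $L=\ell^{41}$. In addition to Lemma 3, the following hold w.h.p.:

- (e) At most $\ell^9$ species have $a\le2N/n$ and $w\le4\ell^8/n$.
- (f) No two distinct species have $\max(w_x,w_{x'},|a_x-a_{x'}|)\le L/n$ and $a_x\ge L^4/n$.
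- (g) At most $L^5$ species have $t\le L^4/n$.

Indeed, Lemma 2(1) bounds the expected count in (e) by $O(\ell^8\log N)=o(\ell^9)$, and the expected count in (f) by $O(L^3\int_{L^4}^\infty u^{-2}du)=O(1/L)$. The expected count in (g) is at most $L^4$. Markov's inequality applies in each case.

The rest of the proof is deterministic. Fix an $N$-confined competitor. For an active species $x$, write its prey set as $\{p,\dots,q\}$, and let $m=q-p+1$.

**Step 1: errors stay near the diet.** Let $F_i=(U_i-U_p)^2+(V_i-V_p)^2$. By (7) and (a),
$$\sum_iA'_{xi}F_i=\sum_iA_{xi}F_i\le\ell^2m^3.$$
By (b), $\sqrt{2F_i}\ge c|i-p|-\ell$ for $i\le N$. Consequently,
$$|i-p|=O(\ell m^{3/2})\quad\text{whenever }D_{xi}\ne0.\tag{8}$$

**Step 2: an exact identity.** Obtain $K(j,i)$ from $K_0(j,i)$ by replacing $\gamma_j$ with $\hat r_j$ and keeping $\gamma_i$. For fixed $i$, the vector $K(\cdot,i)$ lies in the span of $\Phi$. For $i\le N$, define
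$$\Lambda(x,i)=\sum_{i'=1}^N\operatorname{sgn}(i-i')\sum_{j=1}^nA_{xj}K(j,i'),\qquad S_x=\sum_{i=1}^ND_{xi}\Lambda(x,i).$$
Each column of $\Lambda$ lies in the span of the vectors $A\phi$, $\phi\in\Phi$. Hence (7) gives
$$\sum_xS_x=0.\tag{9}$$
Also by (7), adding a linear combination of $1,U,V$ to row $x$ of $\Lambda$ leaves $S_x$ unchanged.

**Step 3: long diets contribute positively.** Suppose that $x$ is active and $m\ge\ell^7$. We claim that
$$S_x\ge cm^2/32.\tag{10}$$
Define $h$ on $[N+1]$ by $h(p)=0$ and $h(i+1)-h(i)=\sum_{j=p}^qK_0(j,i)$. The contribution of $K_0$ to $\Lambda(x,i)$ is $h(i)+h(i+1)$ plus a constant. Put $Q(i)=(i-p)(q+1-i)$.

For $p\le i\le q+1$, antisymmetry and (b) give
$$h(i)=\sum_{i'=p}^{i-1}\sum_{j=i}^qK_0(j,i')\ge Q(i)\Big(\frac{cm}{2}-\ell\Big)\ge\frac{cm}{4}Q(i),$$
because the mean of $j-i'$ in this sum is $m/2$. The same identity gives $h(q+1)=0$.

For $i<p$, the number $-h(i)$ is a sum of $(p-i)m$ terms of the form in (b), with mean index difference $(q+1-i)/2$. For $i>q+1$, it is a sum of $(i-q-1)m$ such terms, with mean index difference $(i-p)/2$. In both cases, $-h(i)\ge cm|Q(i)|/4$.

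Let $z_i=1+\min(|i-p|,|i-q|)$. On the diet, $Q(i)+Q(i+1)=2(i-p)(q-i)+m-1\ge(m-1)z_i$. Off the diet, one of $|Q(i)|,|Q(i+1)|$ equals $(z_i-1)(m+z_i-1)$. It follows that $h(i)+h(i+1)$ is positive on the diet and negative off it, with
$$|h(i)+h(i+1)|\ge\frac c{16}\,m\,z_i(m+z_i).\tag{11}$$

Next we control $K-K_0$. We have
$$K(j,i)-K_0(j,i)=(\hat r_j-\gamma_j)\,\chi(U_j-U_i),\qquad\chi(u)=Mu^2/n-u/2.$$
The function $\chi$ vanishes at zero and is $O(1)$-Lipschitz on $[-n,n]$. Summation by parts, with (a) and (c), gives
$$\nu(i):=\sum_{j=p}^q(K-K_0)(j,i)=O\big(\ell^2\sqrt m\,(m+|i-q|)\big).$$
The corresponding part of $\Lambda(x,i)$ is $e_0(i)=\sum_{i'\le N}\operatorname{sgn}(i-i')\nu(i')$. Its increments are $\nu(i)+\nu(i+1)$, so $e_0(q)-e_0(p)=O(\ell^2m^{5/2})$.

We cancel this error at both ends of the diet. Put $\tau=V-\bar g_{pq}U$. Then $\tau_q-\tau_p\ge cm/2$ by (b), and $\tau$ has increments at most $\ell$ in absolute value by (a). The function
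$$e(i)=e_0(i)-e_0(p)-\frac{e_0(q)-e_0(p)}{\tau_q-\tau_p}(\tau_i-\tau_p)$$
vanishes at $p$ and $q$, and its increments are $O(\ell^3\sqrt m\,(m+|i-q|))$. Summing from the nearer endpoint gives
$$|e(i)|=O\big(\ell^3\sqrt m\,z_i(m+z_i)\big).$$
Since $m\ge\ell^7$, this is at most half the right side of (11) for large $N$. By Step 2,
$$S_x=\sum_iD_{xi}\big(h(i)+h(i+1)+e(i)\big).$$
We have $D_{xi}\in\{0,1\}$ on the diet and $D_{xi}\in\{0,-1\}$ off it. Every nonzero term is therefore at least $cm^2/32$, which proves (10).

**Step 4: short diets contribute little.** Suppose that $x$ is active and $m<\ell^7$. Its row of $D$ has at most $2m$ nonzero entries, all within $\ell^{12}$ of $p$ by (8). By (a), $K(j,i)=O(\ell|j-i|)$. At each of these entries,
$$|\Lambda(x,i)-\Lambda(x,p)|=O(\ell^{12}\cdot m\cdot\ell^{13})=O(\ell^{32}).$$
Since the row sums to zero, $|S_x|=O(\ell^{39})$.

By (d), every active species has $w_x\le2r_x\le4m\ell/n$, and it has $a_x\le t_N\le2N/n$. So (e) allows at most $\ell^9$ active species with short diets, and their total contribution is $O(\ell^{48})$. By (9) and (10), *every* active species has $m\le\ell^{25}$. By (8), its errors lie within $\ell^{39}$ of $p$.

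**Step 5: short diets are isolated away from the bottom of the axis.** Since $D^\top1=0$, each active $x$ shares a column of errors with another active species $x'$. Their lowest prey differ in rank by at most $2\ell^{39}$. By (d), $\max(w_x,w_{x'},|a_x-a_{x'}|)\le L/n$. Then (f) gives $a_x<L^4/n$, and (g) gives $p\le L^5+1$. All prey and errors of $x$ thus have rank at most $\ell^{206}$. $\square$

## B.4 PROOF OF THEOREM 2

Identify the two node sets through the given bijection. We must show that w.h.p. $A$ is its own only competitor.

Every competitor is $n$-confined. Apply Lemma 4 with $N=n$, and again with $N=\lceil(\log n)^{412}\rceil$. With high probability, every competitor is then $N$-confined for a deterministic $N\to\infty$ with $N=(\log\log n)^{O(1)}$.

We claim that w.h.p. the in-degrees satisfy $d_1<\dots<d_N$. Put $s_0=2N/n$. The following hold w.h.p.:

- We have $t_N\le s_0$.
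- Any two niche values below $s_0$ differ by at least $1/(nN^2)$, since the expected number of closer pairs is $O(1/N)$.
- At most $N^2$ species have $b\le s_0$, since their expected number is $O(N)$ by Lemma 2(1).

Now fix $s<s'\le s_0$ with $s'-s\ge1/(nN^2)$. For large $n$, a species with $t\ge n^{-1/2}$ and $B\ge1/2$ has $b\ge s_0$. Its left endpoint lies in $(s,s']$ with conditional probability at least $(s'-s)/t$. Hence a random species eats $s'$ but not $s$ with probability at least $2^{-\beta-1}(s'-s)\log n$.

Apply (5) with the union bound over pairs used in Lemma 3. With high probability, for every $i<N$, at least $c\log n/N^2$ species eat $i+1$ but not $i$. At most $N^2$ species do the reverse. Since $N^4=o(\log n)$, the claim follows.

Finally, for each active $x$ with prey $\{p,\dots,q\}$, put
$$\Lambda'(x,i)=(d_i-d_p)(d_q-d_i).$$
The identities $D1=0$, $Dd=0$, and $D^\top1=0$ give $\sum_{x,i}D_{xi}\Lambda'(x,i)=0$. For $i\le N$, the weight $\Lambda'(x,i)$ is nonnegative on the diet and strictly negative off it. Every term in the sum is therefore nonnegative, and $D$ must vanish off the diets. On the diets, $D\ge0$, and its row sums are zero. Hence $D=0$. $\square$
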